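# A Short Proof of the Rooney Rule Threshold under Implicit Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hiring committee that undervalues one group of applicants may choose better finalists when it is required to include a member of that group. For power law potentials, Kleinberg and Raghavan determined when this requirement, the Rooney Rule, raises expected utility. Their main theorem approximates a ratio $r_k$ of conditional expectations by an explicit function $\phi_k$ that does not depend on the number of applicants.

Here we give a short, elementary proof. A change of variables expresses $r_k$ as a weighted average, and one pointwise inequality estimates the weight over its whole range. With $k$ finalists and $m$ minority applicants, the relative error is $O(k^2/m)$. This recovers the original bound and extends its range. The proof also shows that $\phi_k$ increases with the bias for every $k$. A separate argument settles the borderline case $\phi_k=1$, which the original estimate does not decide.

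## 1 Introduction

Evaluators can discount the members of a group without intending to, and this *implicit bias* affects who is interviewed for a job. One procedural response is the *Rooney Rule*, which reserves a place on the short list for a candidate from the affected group. The Rule may recover a strong candidate whom the committee overlooked, or it may displace a stronger one.

Kleinberg and Raghavan [6] formalized this trade-off and found the threshold at which the first effect outweighs the second. Later work has treated rankings [2], bias that changes over time [1], intersecting groups [8], and group-dependent noise [4]. We know of no proof of the threshold theorem other than the original.

**The original approach.** The proof in [6] estimates two expectations separately. It cuts each integral at a point depending on the number of applicants, bounds one piece by tail estimates, and compares the other with order statistics of a larger sample. These are then evaluated using asymptotics for ratios of gamma functions. Two appendices of auxiliary lemmas support the calculation.

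Our starting point is that only the ratio of the two expectations matters, and that both are integrals against the same weight. It is enough to estimate this weight up to a constant factor. Doing so requires no cutoffs, tail bounds, or asymptotic expansions.

### 1.1 The Selection Model

We recall the model of [6]. Fix $0<\alpha\le 1$, $\beta>1$ and $\delta>0$. There are $n$ majority applicants, the *$Y$-candidates*, and $m=\alpha n$ minority applicants, the *$X$-candidates*, where $m$ is an integer. Their *potentials* are independent draws from the power law $\Pr[Z\ge t]=t^{-(1+\delta)}$, $t\ge1$.

The committee divides the potential of each $X$-candidate by $\beta$, ranks all applicants, and takes the top $k\le n$. Its *utility* is the sum of the true potentials of these finalists.

Let $X^*$ be the largest potential of an $X$-candidate, and let $Y^*$ be the $k$th largest potential of a $Y$-candidate. The Rooney Rule changes the outcome when $X^*<\beta Y^*$, and it then replaces $Y^*$ by $X^*$. The expected change in utility therefore has the sign of $r_k-1$, where

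$$
r_k=\frac{\mathbb E\big[X^*\,\mathbf 1_{X^*<\beta Y^*}\big]}{\mathbb E\big[Y^*\,\mathbf 1_{X^*<\beta Y^*}\big]} .
$$

### 1.2 Main Results

Throughout, we write

$$
s=\frac1{1+\delta},\qquad c=\alpha\beta^{-(1+\delta)},\qquad B_j=\binom{j-s}{j}=\prod_{i=1}^{j}\Big(1-\frac si\Big).
$$

For two finalists, the function of Kleinberg and Raghavan is

$$
\phi_2=\frac{\alpha^s(1+c)^{2-s}}{1-s}\Big[1-(1+c^{-1})^{s-1}\Big(1+\frac{1-s}{1+c}\Big)\Big],
$$

and in general it is

$$
\phi_k=\frac{\alpha^s c^{1-s}(1+c)^{k-1}}{B_{k-1}}\Big[(1+c^{-1})^{1-s}-\sum_{j=0}^{k-1}B_j(1+c)^{-j}\Big]. \tag{1}
$$

Their main result appears as Theorems 1.1 and 1.2 of [6], and in quantitative form as Theorem 2.3. The last of these states that $r_k=\phi_k\big(1\pm O((\ln n)^2/n)\big)$ for $k\le\frac12(1-c^2)\ln n$. We prove the following version.

**Theorem 1.1.** *If $\varepsilon=(k+1)(k+2)/(\alpha n)$ is less than $1$, then*

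$$
(1-\varepsilon)^2\le \frac{r_k}{\phi_k}\le(1-\varepsilon)^{-2}. \tag{2}
$$

*In particular, for fixed $(\alpha,\beta,\delta)$ and $k=O(\ln n)$, we have $r_k=\phi_k\big(1\pm O((\ln n)^2/n)\big)$. For $k=o(\sqrt n)$ and all sufficiently large $n$, the expected change due to the Rooney Rule is positive if $\phi_k>1$ and negative if $\phi_k<1$.*

The same proof shows how $\phi_k$ depends on $\beta$ and $k$. Monotonicity in $k$ is proved in [6], as is monotonicity in $\beta$ when $k=2$.

**Theorem 1.2.** *The function $\phi_k$ is strictly increasing in $\beta$ and in $k$, and $\phi_k\to\beta$ as $k\to\infty$. For fixed $(\alpha,\delta,k)$ there is a threshold $\beta^*\in(1,\infty]$ such that $\phi_k>1$ if and only if $\beta>\beta^*$. It is finite exactly when $\alpha^s>B_{k-1}$.*

**The borderline case.** In [6] the criterion is worded "if and only if $\phi_k>1$." It is deduced there from the estimate for $r_k/\phi_k$, which does not determine the sign of $r_k-1$ when $\phi_k=1$. This case does occur, for example at $k=2$, $\alpha=1$, $\beta=\beta^*$. The Rule turns out to help in this case, so the strict inequality in the criterion should be a weak one.

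**Theorem 1.3.** *For every $n$ and every $1\le k\le n$, we have $r_k>\phi_k$. Consequently, there is an $n_0=n_0(\alpha,\beta,\delta)$ such that, for all $n\ge n_0$ and all $k\le n$, the expected change due to the Rooney Rule is positive if and only if $\phi_k\ge1$.*

Section 2 contains the complete proofs of Theorems 1.1 and 1.2. Theorem 1.3 is an addition to the results of [6]. It is proved in Appendix A and is not used in Section 2.

### 1.3 An Illustrative Limit: Infinitely Many Applicants

The proof is motivated by the limit $n\to\infty$. The rescaled variables $x=m(X^*)^{-1/s}$ and $y=n(Y^*)^{-1/s}$ then have joint density proportional to $y^{k-1}e^{-(x+y)}$. The single number $t=x/y$ determines whether the Rule acts, and also the factor $X^*/Y^*$ by which it changes the last finalist's potential. It is therefore natural to integrate along the rays $x=ty$. Since the exponential depends only on $x+y=(1+t)y$, this produces a power of $1+t$.

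For finite $n$, the exponential is replaced by a different function. We will trap that function between two functions of $x+y$, so that both bounds produce the same power of $1+t$.

The ingredients are classical. We use the representation of order statistics by uniform variables [3], the change of variables behind the independence of the sum and ratio of gamma variables (see [7]), and an elementary bound on $(1-x/N)^N$ [10, §12.2] that also appears in [6]. Lemma 2.3 is a form of the standard identity between negative binomial sums and incomplete beta integrals.

## 2 Biased Selection as a Weighted Average

### 2.1 Preliminaries

If $U$ is uniform on $(0,1)$, then $U^{-s}$ has the distribution of $Z$. The $k$th smallest of $n$ independent uniform variables has density proportional to $u^{k-1}(1-u)^{n-k}$. We may therefore write

$$
X^*=(x/m)^{-s},\qquad Y^*=(y/n)^{-s},
$$

where the random pair $(x,y)$ has density proportional to $y^{k-1}K(x,y)$. Here

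$$
K(x,y)=\Big(1-\frac xm\Big)^{m-1}\Big(1-\frac yn\Big)^{n-k}
$$

on the rectangle $(0,m)\times(0,n)$, and $K=0$ elsewhere.

For a positive integrable weight $v$ on $(c,\infty)$, define the weighted average

$$
M(v)=\frac{\int_c^\infty(\alpha/t)^s\,v(t)\,dt}{\int_c^\infty v(t)\,dt}.
$$

With $b=k+1-s$, we will compare the two weights

$$
w(t)=\int_0^\infty y^{b-1}K(ty,y)\,dy
\qquad\text{and}\qquad
w_\infty(t)=(1+t)^{-b}.
$$

### 2.2 Comparing the Two Weights

**Lemma 2.1.** $r_k=M(w)$.

*Proof.* Substitute $x=ty$, so that $dx\,dy=y\,dt\,dy$. Then $X^*=(\alpha/t)^sY^*$, and the event $X^*<\beta Y^*$ becomes $t>c$. The product of $Y^*$, the density and the Jacobian is a constant times

$$
y^{-s}\cdot y^{k-1}K(ty,y)\cdot y=y^{b-1}K(ty,y).
$$

Integrating over $y$, the denominator of $r_k$ is this constant times $\int_c^\infty w(t)\,dt$. The numerator is the same constant times $\int_c^\infty(\alpha/t)^sw(t)\,dt$. ∎

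The next lemma is the only estimate in the proof.

**Lemma 2.2.** *If $\varepsilon=(k+1)(k+2)/m<1$, then for every $t>0$,*

$$
1-\varepsilon\le\frac{w(t)}{\Gamma(b)\,w_\infty(t)}\le\frac1{1-\varepsilon}.
$$

*Proof.* We claim that for $x,y>0$ and $z=x+y$,

$$
e^{-z}\Big(1-\frac{z^2}m\Big)\le K(x,y)\le e^{-(1-k/m)z}. \tag{3}
$$

The upper bound follows from $1-u\le e^{-u}$, since $1/m$ and $k/n$ are both at most $k/m$.

The lower bound is trivial if $z^2\ge m$, so suppose $z^2<m$. For $0\le u\le1$, the inequality $e^u\ge1+u$ gives $1-u\ge e^{-u}(1-u^2)$. Together with Bernoulli's inequality and $m\le n$, this yields

$$
K(x,y)\ge\Big(1-\frac xm\Big)^m\Big(1-\frac yn\Big)^n\ge e^{-z}\Big(1-\frac{x^2}m\Big)\Big(1-\frac{y^2}n\Big)\ge e^{-z}\Big(1-\frac{z^2}m\Big).
$$

Now put $x=ty$ in (3), multiply by $y^{b-1}$, and integrate over $y$ using $z=(1+t)y$. Both bounds are gamma integrals, and we obtain

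$$
1-\frac{b(b+1)}m\le\frac{(1+t)^b\,w(t)}{\Gamma(b)}\le\Big(1-\frac km\Big)^{-b}.
$$

Since $1<b<k+1$, the left side is at least $1-\varepsilon$, and $(1-k/m)^b\ge1-kb/m\ge1-\varepsilon$. ∎

It remains to recognize formula (1).

**Lemma 2.3.** $\phi_k=M(w_\infty)$.

*Proof.* Let $F(t)=\sum_{j=0}^{k-1}B_j\,t^{1-s}(1+t)^{s-1-j}$, so that (1) reads

$$
\phi_k=\frac{\alpha^s(1+c)^{k-s}}{B_{k-1}}\big(1-F(c)\big). \tag{4}
$$

Because $(j+1)B_{j+1}=(j+1-s)B_j$, the $j$th term of $F$ has derivative

$$
t^{-s}\Big[(j+1)B_{j+1}(1+t)^{s-2-j}-jB_j(1+t)^{s-1-j}\Big].
$$

The sum telescopes to $F'(t)=kB_k\,t^{-s}w_\infty(t)$. Also $F(t)\to1$ as $t\to\infty$, and $kB_k=(k-s)B_{k-1}$. Hence

$$
\phi_k=(k-s)(1+c)^{k-s}\int_c^\infty(\alpha/t)^s\,w_\infty(t)\,dt. \tag{5}
$$

The factor in front of the integral is the reciprocal of $\int_c^\infty w_\infty(t)\,dt$. ∎

### 2.3 The Threshold

*Proof of Theorem 1.2.* Substituting $u=\big(\frac{1+c}{1+t}\big)^{k-s}$ in (5) gives

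$$
\phi_k=\int_0^1\Big(\frac{\alpha}{(1+c)\,u^{-1/(k-s)}-1}\Big)^{s}du.
$$

The integrand is strictly decreasing in $c$, and so strictly increasing in $\beta$. As $k$ grows, it increases strictly to $(\alpha/c)^s=\beta$. This proves both monotonicity statements, and $\phi_k\to\beta$ by monotone convergence.

At $\beta=1$ the integrand is less than $1$. By (4), $\phi_k$ is continuous in $\beta$ and tends to $\alpha^s/B_{k-1}$ as $\beta\to\infty$. The claims about $\beta^*$ follow. ∎

*Proof of Theorem 1.1.* By Lemma 2.2, replacing $\Gamma(b)w_\infty$ by $w$ multiplies each of the two integrals in $M$ by a factor between $1-\varepsilon$ and $(1-\varepsilon)^{-1}$. The constant $\Gamma(b)$ cancels, so Lemmas 2.1 and 2.3 give (2). For $k=O(\ln n)$ we have $\varepsilon=O((\ln n)^2/n)$, which is the stated rate.

For $k=o(\sqrt n)$, (2) gives $r_k/\phi_k\to1$. Since $\phi_k\to\beta>1$ as $k\to\infty$, those terms of the sequence $\phi_1,\phi_2,\dots$ that differ from $1$ are bounded away from $1$. So for large $n$, the numbers $r_k-1$ and $\phi_k-1$ have the same sign whenever $\phi_k\ne1$. ∎

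## 3 Conclusion

The quantity that decides whether the Rooney Rule helps is a weighted average of $X^*/Y^*$, and for power laws the weight is uniformly close to a multiple of $(1+t)^{-b}$. This gives the characterization of Kleinberg and Raghavan, its error term, and the monotonicity of $\phi_k$.

Kleinberg and Raghavan also propose studying a rule that reserves $\ell$ of the $k$ places. Each exchange made by such a rule involves one order statistic from each group, and the joint density of that pair has a form similar to the one used here. It would be interesting to see whether this leads to a simple description of the best $\ell$.

## A Proof for the Borderline Case

We prove Theorem 1.3 by showing that the hazard rates of $w$ and $w_\infty$ cross at most once. Comparisons of this kind are standard in the theory of stochastic orders [9].

*Proof of Theorem 1.3.* Fix $m,n,k,s$ and put $a=k-s$. Regard $r_k=M(w)$ and $\phi_k=M(w_\infty)$ as functions $r(c)$ and $\phi(c)$ of the lower limit $c\in[0,\infty)$. The weight $w$ is positive, bounded and integrable on $(0,\infty)$, and it is continuous by dominated convergence. Define

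$$
W(c)=\int_c^\infty w(t)\,dt,\qquad
G(c)=W(c)\big(r(c)-\phi(c)\big)=\int_c^\infty\big[(\alpha/t)^s-\phi(c)\big]w(t)\,dt.
$$

The function $G$ is continuous on $[0,\infty)$. We must show that $G(c)>0$ for $c>0$.

**The endpoints.** Both $r(c)$ and $\phi(c)$ lie strictly between $0$ and $(\alpha/c)^s$, so $G(c)\to0$ as $c\to\infty$. At $c=0$ there is no conditioning. The beta integral gives $\mathbb E[X^*]=1/B_m$ and $\mathbb E[Y^*]=B_{k-1}/B_n$, while (4) gives $\phi(0)=\alpha^s/B_{k-1}$. By Bernoulli's inequality,

$$
\frac{r(0)}{\phi(0)}=\frac{B_n}{\alpha^sB_m}=\prod_{j=m+1}^n\frac{1-s/j}{(1-1/j)^s}\ge1.
$$

Thus $G(0)\ge0$.

**The derivative.** By (5), $\phi'(c)=-\frac a{1+c}\big[(\alpha/c)^s-\phi(c)\big]$. Therefore

$$
G'(c)=\frac{(\alpha/c)^s-\phi(c)}{1+c}\,\big[aW(c)-(1+c)w(c)\big], \tag{6}
$$

and the first factor is positive. To evaluate the second, integrate over $t$ first in the definition of $W$:

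$$
W(c)=\int_0^\infty y^{a-1}\Big(1-\frac{cy}m\Big)K(cy,y)\,dy.
$$

The function $y^a(1-y/n)^{n-k+1}(1-cy/m)^m$ vanishes at both ends of the interval $[0,\min(n,m/c)]$. Inside the interval, its derivative is

$$
y^{a-1}K(cy,y)\Big[a\Big(1-\frac{cy}m\Big)-(1+c)y-\frac{1-s}n\,y+\frac{n+m+1-s}{nm}\,cy^2\Big].
$$

This derivative integrates to zero, so

$$
aW(c)-(1+c)w(c)=\frac{w(c)}n\Big[1-s-\frac{n+m+1-s}m\,\mu(c)\Big], \tag{7}
$$

where $\mu(c)=w(c)^{-1}\int_0^\infty cy\cdot y^aK(cy,y)\,dy$.

**A single change of sign.** Substituting $x=cy$ shows that $\mu(c)$ is the mean of the probability density proportional to $x^aK(x,x/c)$. For $c<c'$ we have $K(x,x/c)=h(x)K(x,x/c')$, where

$$
h(x)=\Big(\frac{1-x/(nc)}{1-x/(nc')}\Big)^{n-k}\quad\text{for }x<nc,\qquad h(x)=0\quad\text{otherwise}.
$$

The function $h$ is nonincreasing, so its covariance with $x$ is nonpositive (Chebyshev's inequality [5]). Reweighting by $h$ therefore cannot raise the mean, and $\mu(c)\le\mu(c')$. Also $\mu(c)\le nc$, which tends to $0$ with $c$.

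By (6) and (7), $G'$ is positive near $0$, and once it is negative it stays negative. Since $G(0)\ge0$, the function $G$ is positive for small $c>0$. Suppose that $G(c_0)\le0$ for some $c_0>0$. Then $G'$ is negative somewhere before $c_0$, and hence on all of $[c_0,\infty)$. This contradicts $G(c)\to0$. We conclude that $r_k>\phi_k$.

**The criterion.** If $\phi_k\ge1$, we now have $r_k>1$ for every $n\ge k$. By Theorem 1.2, only finitely many $k$ satisfy $\phi_k<1$. By (2), a single $n_0$ ensures that $r_k<1$ for all of these $k$ whenever $n\ge n_0$. ∎
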